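# Recursive Gradient Frank-Wolfe Beyond $\epsilon^{-3}$: The Exponent in Dimension $d$ Is $3-13/d+O(1/d^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe methods with a recursive gradient estimator, such as the ORGFW method of Xie et al., find an $\epsilon$-stationary point of a nonconvex expected loss over a compact convex set with $\tilde O(\epsilon^{-3})$ gradient evaluations. This paper studies how far that bound can be improved in dimension $d$. Under the same assumptions, we give a method that needs $\tilde O(\epsilon^{-2}+\epsilon^{-3+13/(d+9)})$ evaluations, a polynomial improvement in every fixed dimension. We also prove that every randomized algorithm needs $\tilde\Omega(\epsilon^{-3+13/(d-5)})$ evaluations when $d\ge16$. The hidden factors do not depend on $d$, so the optimal exponent is $3-13/d+O(1/d^2)$.

## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^d$ be compact and convex, and let $f(x)=\mathbb E_\xi F(x,\xi)$ be a possibly nonconvex loss. Each sample function $F(\cdot,\xi)$ is smooth, and its gradient stays within bounded distance of $\nabla f$. The task is to find $x\in\mathcal C$ whose Frank-Wolfe gap satisfies
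$$\mathcal G(x):=\max_{v\in\mathcal C}\langle\nabla f(x),x-v\rangle\le\epsilon,$$
using few evaluations of sample gradients.

Xie et al. (2020) analyze one algorithm, ORGFW, for both convex and nonconvex $f$. It needs $\tilde O(\epsilon^{-2})$ evaluations to minimize a convex loss, which is optimal. For a nonconvex loss, their Proposition 1 gives $\tilde O(\epsilon^{-3})$. This matches the exponent in the lower bound of Arjevani et al. (2023). That lower bound, however, concerns unconstrained problems whose dimension is polynomial in $1/\epsilon$.

The two step-size schedules of ORGFW suggest that compactness has not been fully used. The convex schedule $1/(t+1)$ allows a path of length $O(\log T)$ in $T$ rounds. The nonconvex schedule $(t+1)^{-2/3}$ allows length of order $T^{1/3}$ inside the same bounded set. In fixed dimension, such a path must return close to earlier iterates. By then the estimator has forgotten them, so it pays for the same information again.

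We determine how much can be saved. Let $Q(d,\epsilon)$ be the optimal number of evaluations. For $d\ge16$, we prove
$$\tilde\Omega\big(\epsilon^{-3+\frac{13}{d-5}}\big)\le Q(d,\epsilon)\le\tilde O\big(\epsilon^{-3+\frac{13}{d+9}}\big).$$

**Table 1: Bounds for finding an $\epsilon$-stationary point.**

| Result | Dimension | Sample smoothness | Evaluations |
|---|---|---|---|
| ORGFW (Xie et al. 2020) | any | almost sure | $\tilde O(\epsilon^{-3})$ |
| **Proposition 1** | $d\ge2$ | almost sure | $\tilde O(\epsilon^{-3+1/(d-1)})$ |
| **Theorem 1, Corollary 1** | any | almost sure | $\tilde O(\epsilon^{-2}+\epsilon^{-3+13/(d+9)})$ |
| Arjevani et al. (2023), unconstrained | $\mathrm{poly}(1/\epsilon)$ | mean square | $\Omega(\epsilon^{-3})$ |
| Buzaglo and Kornowski (2026), zero-respecting methods | $O(\epsilon^{-2})$ | none | $\Omega(\epsilon^{-4})$ |
| **Theorem 2** | $d\ge16$ | almost sure | $\tilde\Omega(\epsilon^{-3+13/(d-5)})$ |

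The paper makes three contributions.

- We index the recursive estimator by position instead of time and add a randomized warm start. This lowers the exponent in every fixed dimension and reaches the optimal value $2$ for $d\le4$.
- We prove a lower bound with the same coefficient $13$. It holds under the almost-sure assumptions of Xie et al., even for algorithms that see sample function values, query infeasible points and reuse samples freely.
- Both bounds are uniform in $d$. They show that ORGFW is optimal up to logarithmic factors exactly when $d=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.

## 2 Related Work

**Variance-reduced projection-free methods.** Lacoste-Julien (2016) proved the $O(\epsilon^{-2})$ bound for nonconvex Frank-Wolfe with exact gradients. Reddi et al. (2016) obtained $O(\epsilon^{-4})$ with minibatches. Recursive estimators (Nguyen et al. 2017; Fang et al. 2018; Cutkosky and Orabona 2019) reduce the exponent to $3$ (Shen et al. 2019; Yurtsever, Sra, and Cevher 2019; Xie et al. 2020). Zhou, Xu, and Gu (2018) use nested reference points indexed by time. Our estimator applies multilevel Monte Carlo (Heinrich 2001) to hierarchical nets in the style of Krauthgamer and Lee (2004).

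**Stationary points in low dimension.** Vavasis (1993) accelerated gradient descent on a cube by a grid warm start. Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) improved his bounds. These algorithms use exact oracles, and running them on minibatches of size $\epsilon^{-2}$ beats $\epsilon^{-3}$ only for $d\le2$. Our warm start combines the grid with the random sampling argument of Aldous (1983).

**Lower bounds.** Arjevani et al. (2023) chain many stages, each made expensive by noise. Buzaglo and Kornowski (2026) adapt this to the Frank-Wolfe gap without sample smoothness. Both spend one coordinate per stage. We keep the idea of a chain but reuse the coordinates. The construction also draws on hidden paths and valleys (Hirsch, Papadimitriou, and Vavasis 1989; Hubáček and Yogev 2017) and on the clock coordinate of Zhang (2009). The new ingredient is a sequence of locks whose keys are concealed by smooth multiscale noise.

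## 3 Notation and Preliminaries

**Notation.** Norms are Euclidean. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\log(1/\epsilon)$ and $\log(1/\delta)$, where $\delta$ is a failure probability. They hide no dependence on $d$. The letters $c,C$ denote positive absolute constants, and $\epsilon$ is smaller than a suitable absolute constant.

The algorithm knows $\mathcal C$ and a point $x_1\in\mathcal C$. The samples $\xi_1,\xi_2,\dots$ are independent and identically distributed. In one *evaluation*, or *query*, the algorithm chooses $(i,x)$ and receives $F(x,\xi_i)$ and $\nabla F(x,\xi_i)$. Our algorithms use only gradients at feasible points, at most three per sample.

## 4 Cached Recursive Gradient-Based Frank-Wolfe

We describe the Cached Recursive Gradient-based Frank-Wolfe method (CRGFW) and then its warm-started version (WCRGFW). Throughout, $\mathcal C$ is scaled to have diameter at most $1$.

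### 4.1 Algorithm with a Cached Estimator

The estimator has a depth $J$, tolerances $a_0,\dots,a_J$ and a confidence parameter $\Lambda$. Put
$$s_j=2^{-j},\qquad b_j=\lceil\Lambda s_j^2/a_j^2\rceil .$$
At each level it stores *nodes* $(p,\hat g,\hat f)$, where $\hat g$ estimates $\nabla f(p)$ and $\hat f$ estimates $f(p)-f(x_1)$. Level $0$ has one node, with $p=x_1$, $\hat f=0$ and $\hat g$ the average of $b_0$ sample gradients.

A *call* at $x\in\mathcal C$ passes through $j=1,\dots,J$. It enters step $j$ holding a node $(p,\hat g,\hat f)$ of level $j-1$ with $\|p-x\|\le s_{j-1}$. If level $j$ has a node within distance $s_j$ of $x$, the call moves to that node. Otherwise it creates and moves to the level-$j$ node $(x,\hat g',\hat f')$ given by
$$\hat g'=\hat g+\frac1{b_j}\sum_{i=1}^{b_j}\big(\nabla F(x,\xi_i)-\nabla F(p,\xi_i)\big),\tag{1}$$
$$\hat f'=\hat f+\langle\hat g,x-p\rangle+\frac1{b_j}\sum_{i=1}^{b_j}\big\langle\nabla F(p+r_i(x-p),\xi_i)-\nabla F(p,\xi_i),\,x-p\big\rangle.\tag{2}$$
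Here the $\xi_i$ are fresh samples and the $r_i$ are independent and uniform on $[0,1]$. The call returns its level-$J$ node.

> **Algorithm 1: CRGFW$(x,T)$**
>
> Create an estimator with $J=\lceil\log_2(8/\epsilon)\rceil$ and $a_j=\epsilon/(8(J+1))$. Repeat $T$ times:
>
> 1. Call the estimator at $x$ to obtain $\hat g$, and find $v\in\arg\min_{v\in\mathcal C}\langle\hat g,v\rangle$.
> 2. If $\langle\hat g,x-v\rangle\le3\epsilon/4$, **halt** and output $x$.
> 3. Set $x\leftarrow x+\frac\epsilon2(v-x)$.

### 4.2 Algorithm with a Warm Start

Let $w\le1$ be a power of two. Enclose $\mathcal C$ in a unit cube and divide the cube into $w^{-d}$ closed cells of side $w$. Create a separate estimator with $J=\log_2(1/w)$ and $a_j=w^2/s_j$, and put
$$\Delta=(4J+6d)w^2,\qquad M=w^{-d/2},\qquad T_0=\lceil56\Delta/\epsilon^2\rceil.$$

To *score* a cell $S$, call this estimator at any point of $S\cap\mathcal C$. Then minimize the affine model $v\mapsto\hat f+\langle\hat g,v-p\rangle$ of the returned node over $S\cap\mathcal C$. The minimum $\hat f_S$ is the score, and $x_S$ denotes a minimizer. Cells that miss $\mathcal C$ have score $+\infty$. No cell is scored twice.

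> **Algorithm 2: WCRGFW**
>
> 1. Score a cell containing $x_1$ and $\lceil M\log(4/\delta)\rceil$ independent uniformly random cells. Let $V$ be the least score, attained at $S_1$.
> 2. Run CRGFW$(x_{S_1},T_0)$. If it halts, output its point and stop. Otherwise let $\bar x$ be its last iterate.
> 3. Call a cell *low* if its score is below $V-2\Delta$. Score a cell containing $\bar x$, and keep scoring the face neighbors of every low cell reached. Abort if more than $M$ low cells are reached. Let $S_2$ be the reached cell of least score.
> 4. Run CRGFW$(x_{S_2},T_0)$.

CRGFW accesses $\mathcal C$ only through linear minimization. The warm start also minimizes linear functions over intersections of $\mathcal C$ with boxes, which costs no evaluations.

## 5 Complexity Analysis

All proofs are in the Appendix. We use the assumptions of Proposition 1 of Xie et al. in normalized form.

**Assumption 1.** The compact convex set $\mathcal C\subseteq\mathbb R^d$ has diameter at most $1$.

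**Assumption 2.** The gradient $\nabla F(\cdot,\xi)$ is unbiased for $\nabla f$ and is almost surely $1$-Lipschitz on $\mathcal C$.

**Assumption 3.** Almost surely, $\|\nabla F(x,\xi)-\nabla f(x)\|\le1$ on $\mathcal C$.

For general constants $D,L,\sigma$ in these three assumptions, the upper bounds hold after rescaling, with $\epsilon$ replaced by $\epsilon/(LD^2+\sigma D)$.

Define $Q(d,\epsilon)$ as the least budget such that, for every $\mathcal C$, some randomized algorithm within that budget achieves $\mathcal G\le\epsilon$ with probability at least $2/3$ on every instance satisfying the assumptions.

### 5.1 Analysis of CRGFW and WCRGFW

The first lemma controls both the error and the size of the estimator.

**Lemma 1.** *Suppose Assumptions 1–3 hold and the estimator is called at no more than $T$ adaptively chosen points. Let $\Lambda=32\log(4T(J+1)/\delta_0)$ and $A_j=\sum_{i\le j}a_i$. With probability at least $1-\delta_0$, every node of every level $j$ satisfies*
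$$\|\hat g-\nabla f(p)\|\le A_j,\qquad|\hat f-f(p)+f(x_1)|\le2\sum_{i=1}^js_iA_i.$$
*If the polygonal path through the call points has length $\ell$, then level $j$ has at most*
$$\min\{T,\ (1+\ell)/s_j,\ (3/s_j)^d\}$$
*nodes, each costing at most $3b_j$ evaluations.*

Every estimator below uses this $\Lambda$ with $\delta_0=\delta/4$. The last term of the minimum is where compactness helps: it limits the number of coarse nodes, which are the expensive ones.

**Proposition 1.** (Caching alone) *Suppose Assumptions 1–3 hold and $d\ge2$. Let $v_1$ minimize $\langle\nabla F(x_1,\xi_1),\cdot\rangle$ over $\mathcal C$. With probability at least $1-\delta$, CRGFW$(v_1,\lceil17/\epsilon^2\rceil)$ outputs a point with $\mathcal G\le\epsilon$. It uses $\tilde O(\epsilon^{-3+1/(d-1)})$ evaluations and $O(\epsilon^{-2})$ linear minimizations.*

The warm start shortens the path and raises the coefficient of $1/d$ from $1$ to $13$.

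**Theorem 1.** (Upper bound) *Suppose Assumptions 1–3 hold and $4\le d\le\log(1/\epsilon)$. Let $w$ be the power of two in $[w_*,2w_*)$, where $w_*=\epsilon^{2(3d-4)/(d^2+7d-12)}$. With probability at least $1-\delta$, WCRGFW outputs a point with $\mathcal G\le\epsilon$. It uses $\tilde O(\epsilon^{-\beta_d})$ evaluations, where*
$$\beta_d=3-\frac{13d-20}{d^2+7d-12}\le3-\frac{13}{d+9}.$$

Informally, the number $13$ arises as follows for large $d$.

- With about $\epsilon^{-3}$ probes, the warm start handles $\epsilon^{-6}$ cells, so $w\approx\epsilon^{6/d}$. It leaves only about $w^2$ of possible decrease, which saves a factor $\epsilon^{12/d}$.
- A path of length about $1/\epsilon$ saturates the cache at all scales above $\epsilon^{1/d}$. This saves another factor $\epsilon^{1/d}$.

### 5.2 Analysis of Arbitrary Algorithms

To first order in $1/d$, no further saving is possible.

**Theorem 2.** (Lower bound) *Let $d\ge16$, let $d'=5\lfloor(d-1)/5\rfloor$, and let $\mathcal C$ be the Euclidean ball of diameter $1$ in $\mathbb R^d$. There is a distribution over instances satisfying Assumptions 2 and 3 on all of $\mathbb R^d$, with $|F-f|\le1$, on which every algorithm needs*
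$$\tilde\Omega\big(\epsilon^{-3+13/d'}\big)$$
*evaluations to output a point with $\mathcal G\le\epsilon$ with probability greater than $1/4$.*

The hard loss has a long valley coiled inside $\mathcal C$, and all its approximate stationary points lie at the far end. The valley alternates between wide rooms and narrow exits. Each room has a secret address, which the previous exit leads to. A weak slope in each room points to its exit, but smooth noise conceals the slope. An algorithm must therefore pay for every room or guess an address.

**Corollary 1.** (Optimal exponent) *For all $d$,*
$$Q(d,\epsilon)=\tilde O(\epsilon^{-2}+\epsilon^{-3+13/(d+9)}).$$
*For $d\le4$ we have $Q(d,\epsilon)=\tilde\Theta(\epsilon^{-2})$, and for $d\ge16$ we have $Q(d,\epsilon)=\tilde\Omega(\epsilon^{-3+13/(d-5)})$. If $d=d(\epsilon)$, then $Q(d,\epsilon)=\tilde\Theta(\epsilon^{-3})$ if and only if $d=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.*

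## 6 Conclusion

The $\epsilon^{-3}$ complexity of recursive gradient Frank-Wolfe can be improved polynomially in every fixed dimension, and the optimal exponent is $3-13/d+O(1/d^2)$. We have not determined the exact exponent for any fixed $d\ge5$. The first dimension in which it exceeds $2$ lies between $5$ and $16$. The results concern asymptotic evaluation counts, and the cached methods use more memory than ORGFW.

## References

Aldous, D. 1983. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability* 11.

Arjevani, Y.; Carmon, Y.; Duchi, J. C.; Foster, D. J.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.

Bubeck, S., and Mikulincer, D. 2020. How to trap a gradient flow. *COLT*.

Buzaglo, G., and Kornowski, G. 2026. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.

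Cutkosky, A., and Orabona, F. 2019. Momentum-based variance reduction in non-convex SGD. *NeurIPS*.

Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

Heinrich, S. 2001. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.

Hirsch, M. D.; Papadimitriou, C. H.; and Vavasis, S. A. 1989. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5.

Hollender, A., and Zampetakis, M. 2023. The computational complexity of finding stationary points in non-convex optimization. *COLT*.

Hubáček, P., and Yogev, E. 2017. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*.

Krauthgamer, R., and Lee, J. R. 2004. Navigating nets: Simple algorithms for proximity search. *SODA*.

Lacoste-Julien, S. 2016. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

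Nguyen, L. M.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

Reddi, S. J.; Sra, S.; Póczos, B.; and Smola, A. 2016. Stochastic Frank-Wolfe methods for nonconvex optimization. *Allerton*.

Shen, Z.; Fang, C.; Zhao, P.; Huang, J.; and Qian, H. 2019. Complexities in projection-free stochastic non-convex minimization. *AISTATS*.

Vavasis, S. A. 1993. Black-box complexity of local minimization. *SIAM Journal on Optimization* 3.

Xie, J.; Shen, Z.; Zhang, C.; Wang, B.; and Qian, H. 2020. Efficient projection-free online methods with stochastic recursive gradient. *AAAI*. arXiv:1910.09396.

Yurtsever, A.; Sra, S.; and Cevher, V. 2019. Conditional gradient methods via stochastic path-integrated differential estimator. *ICML*.

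Zhang, S. 2009. Tight bounds for randomized and quantum local search. *SIAM Journal on Computing* 39.

Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## Appendix A: Deferred Proofs

We use the following special case of Pinelis (1994, Theorem 3.5).

**Proposition 2.** *If $Z_1,\dots,Z_b$ are independent centered vectors in a Hilbert space with $\|Z_i\|\le s$ almost surely, then*
$$\mathbb P\Big(\Big\|\frac1b\sum_iZ_i\Big\|\ge a\Big)\le2\exp\Big(-\frac{ba^2}{2s^2}\Big).$$

### A.1 Proof of Lemma 1

Condition on the history before a level-$j$ node is created. Since $\|x-p\|\le2s_j$, each summand in (1) is within $4s_j$ of its mean, which is $\nabla f(x)-\nabla f(p)$. Each summand in (2) is within $8s_j^2$ of its mean, which is $f(x)-f(p)-\langle\nabla f(p),x-p\rangle$.

By Proposition 2, the two averages have errors at most $a_j$ and $2s_ja_j$, except with probability $4e^{-\Lambda/32}$. Assumption 3 gives the same conclusion at level $0$. There are at most $T(J+1)$ nodes, so all these bounds hold with probability at least $1-\delta_0$.

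On this event, passing from level $j-1$ to level $j$ adds at most $a_j$ to the gradient error. It adds at most $2s_jA_{j-1}+2s_ja_j=2s_jA_j$ to the value error. Induction gives both estimates.

Each call creates at most one node per level, and nodes of level $j$ are more than $s_j$ apart. Their number is therefore at most $T$ and at most $1+\ell/s_j$. Comparing volumes of balls bounds it by $(1+2/s_j)^d$ as well. Since $s_j\le1$, the stated bound follows. ∎

### A.2 Proof of Proposition 1

We first record the behavior of one run of CRGFW.

**Lemma 2.** *Let $d\ge2$ and $T=\tilde O(\epsilon^{-2})$. CRGFW$(x,T)$ uses*
$$\tilde O\big(\epsilon^{-2}(1+T\epsilon)^{\frac{d-2}{d-1}}\big)$$
*evaluations. On the event of Lemma 1, any point it outputs has $\mathcal G\le\epsilon$, and each step lowers $f$ by at least $\epsilon^2/8$. Moreover, $f$ never exceeds its starting value along the polygonal path of the iterates.*

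*Proof.* The returned gradient has error at most $A_J+s_J\le\epsilon/4$ at the call point. The halting test thus implies $\mathcal G(x)\le\epsilon$. If the test fails, then $\langle\nabla f(x),x-v\rangle\ge\epsilon/2$, so
$$f(x+\gamma(v-x))\le f(x)-\gamma\epsilon/2+\gamma^2/2\qquad(0\le\gamma\le\epsilon/2).$$
This proves the claims about $f$.

The path has length $\ell\le T\epsilon/2$. Bounding a minimum by a weighted geometric mean, level $j$ has at most
$$\Big(\frac{1+\ell}{s_j}\Big)^{\frac{d-2}{d-1}}\Big(\frac3{s_j}\Big)^{\frac d{d-1}}\le9(1+\ell)^{\frac{d-2}{d-1}}s_j^{-2}$$
nodes. Each costs $\tilde O(s_j^2/\epsilon^2)$, because $s_j>\epsilon/16$. Sum over the levels. ∎

*Proof of Proposition 1.* Let $x^*$ minimize $f$ over $\mathcal C$. Expanding $f$ at $x_1$ and using Assumption 3 gives
$$f(v_1)-f(x^*)\le\langle\nabla f(x_1),v_1-x^*\rangle+1\le2.$$
By Lemma 2, at most $16/\epsilon^2$ steps are possible, so the method halts. The same lemma gives the cost. ∎

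### A.3 Proof of Theorem 1

Subtract a constant so that $f(x_1)=0$, and put $f_S=\min_{S\cap\mathcal C}f$, with $\min\emptyset=+\infty$. Work on the event that Lemma 1 holds for all three estimators.

**Accuracy of scores.** The scoring estimator has $A_j\le2w^2/s_j$. Its final nodes therefore have value error at most $4Jw^2$ and gradient error at most $2w$. Every $v\in S\cap\mathcal C$ is within $(\sqrt d+1)w\le2\sqrt d\,w$ of the returned node. The affine model thus has error at most
$$4Jw^2+4\sqrt d\,w^2+2dw^2\le\Delta$$
on $S\cap\mathcal C$. Hence every scored cell that meets $\mathcal C$ satisfies
$$|\hat f_S-f_S|\le\Delta,\qquad f(x_S)\le\hat f_S+\Delta.\tag{3}$$

**Few cells are low.** Order the $M^2$ cells by $f_S$. Step 1 misses the first $\lceil M\rceil$ of them with probability at most $\delta/4$. Assume it does not miss them, and let $V_0$ be the least $f_S$ among the cells of step 1. Then fewer than $M$ cells have $f_S<V_0$. By (3), a low cell satisfies $f_S<V-\Delta\le V_0$. So step 3 does not abort.

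**Correctness.** If step 2 halts, Lemma 2 applies. Otherwise its $T_0$ steps lower $f$ by at least $7\Delta$, which gives $f(\bar x)\le V-6\Delta$. The starting cell of step 3 then has score at most $V-5\Delta$. Consequently
$$f(x_{S_2})\le\hat f_{S_2}+\Delta\le V-4\Delta.$$

Every cell met by the path of step 4 has $f_S\le V-4\Delta$, so it is low if it has been scored. The closed cells containing any one point are connected through faces. The same therefore holds for all cells met by the path, and these include $S_2$. By induction along face adjacencies, step 3 reached all of them.

Along the whole path, it follows that
$$f\ge\hat f_{S_2}-\Delta\ge f(x_{S_2})-2\Delta.$$
Step 4 cannot lower $f$ by $7\Delta$, so it halts and outputs a point with $\mathcal G\le\epsilon$. The total failure probability is at most $\delta$.

**Cost.** Factors polynomial in $d$ are absorbed by $\tilde O$, since $d\le\log(1/\epsilon)$. The number of scored cells is at most
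$$M'=\lceil M\log(4/\delta)\rceil+2+2dM=\tilde O(M).$$
Level $j$ of the scoring estimator has at most $\min\{M',(3/s_j)^d\}\le(M')^{1-4/d}(3/s_j)^4$ nodes. Each costs $\tilde O(s_j^4/w^4)$. Adding the cost in Lemma 2 gives a total of
$$\tilde O\Big(w^{-(d+4)/2}+\epsilon^{-2}(1+w^2/\epsilon)^{\frac{d-2}{d-1}}\Big).$$

Put $e_d=d^2+7d-12$. Then $w_*^2/\epsilon=\epsilon^{-(d-1)(d-4)/e_d}\ge1$. Use $w\ge w_*$ in the first term and $w<2w_*$ in the second. The resulting exponents of $1/\epsilon$ are
$$\frac{(d+4)(3d-4)}{e_d}=2+\frac{(d-2)(d-4)}{e_d}=\beta_d.$$
Finally, $(13d-20)(d+9)-13e_d=6(d-4)\ge0$, so $\beta_d\le3-13/(d+9)$. ∎

### A.4 Proof of Theorem 2

Center $\mathcal C$ at the origin and let
$$n=\min\{\lfloor(d-1)/5\rfloor,\lceil\log(1/\epsilon)\rceil\}\ge3.$$
We construct the instance in $\mathbb R^{5n+1}$. For larger $d$, the loss ignores the extra coordinates. The gap at a point then equals the gap at its projection onto the smaller ball.

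Set
$$K=\lceil\epsilon^{-1/(5n)}\rceil,\qquad\omega=\frac1{16nK^5}.$$
In this proof, $J$ is the least integer with $s_J=2^{-J}\le\omega/(2\sqrt n)$. We use the $H=J+3$ scales $s_{-2},\dots,s_J$. The number of stages is
$$N=\Big\lfloor\frac{c_*\,\omega^2}{n^4HK\epsilon}\Big\rfloor,\tag{4}$$
where $c_*\le1$ is an absolute constant chosen last.

We have $n,H=O(\log(1/\epsilon))$ and $K\le2\epsilon^{-1/15}$. Hence $N\to\infty$ as $\epsilon\to0$, uniformly in $d$. Also $N+3\le K^{5n-2}$, because $1/\epsilon\le K^{5n}$.

Write points as $x=(u,x')$, where $u$ is the first coordinate.

#### Step 1: A long tube in a small ball

Let
$$\mathcal U=\{(\tau,\rho,v)\in\mathbb R\times\mathbb R^2\times\mathbb R^{5n-2}:-5<\tau<N+2,\ \|\rho\|<1,\ \|v\|<50\}.$$

**Lemma 3.** *There are a smooth embedding $\Psi:\mathcal U\to\mathbb R^{5n+1}$ and a smooth function $P_1$ with the following properties.*

1. *For $\tau\le0$, $\Psi$ is the identity and $P_1(\tau)=\tau$.*
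2. *The first and second derivatives of $\Psi$ and $\Psi^{-1}$ have norm at most $C$. The image lies in a ball of radius $CnK$ about the origin.*
3. *We have $1/N\le P_1'\le1$ and $|P_1|,|P_1''|\le C$. The first coordinate $u$ of $\Psi$ satisfies $0.95P_1'\le\partial_\tau u\le1.05P_1'$.*

*Proof.* Fix a smooth nondecreasing $\alpha_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[100,\infty)$, with $\alpha_0'\le1/80$. Put $\alpha=\arccos(1/N)\,\alpha_0$. Define a unit-speed curve $P$ in $\mathbb R^3$ by $P(0)=0$ and
$$P'(\tau)=\big(\cos\alpha,\ \sin\alpha\cos(\tau/40),\ \sin\alpha\sin(\tau/40)\big).$$
Let $P_1$ be its first coordinate. Then $\|P''\|\le1/20$ and $\|P'''\|\le C$. After time $100$, the curve is a helix of radius at most $40$ that rises at rate $1/N$. So $\|P\|\le C$ on $(-5,N+2)$.

Transport the second and third coordinate vectors from $\tau=0$ by $E_i'=-\langle P'',E_i\rangle P'$. The matrix $(P',E_1,E_2)$ stays orthogonal, and its derivative has norm at most $1/20$. The map $\Phi(\tau,\rho)=P+\rho_1E_1+\rho_2E_2$ satisfies
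$$\partial_\tau\Phi=\big(1-\langle P'',\rho_1E_1+\rho_2E_2\rangle\big)P'.$$
On any $\tau$-interval of length $2$, its Jacobian stays within $3/20$ of a fixed orthogonal matrix. Thus $\Phi$ is injective on the product of that interval with the unit disk. It is also injective on $\{\tau\le1\}$, where it is the identity.

Take a self-avoiding lattice path with $N+3$ vertices in $100\{0,\dots,K-1\}^{5n-2}$, starting at $0$. Let $\Gamma(\tau)=0$ for $\tau\le0$. On $[k-1,k]$, let $\Gamma$ traverse the $k$-th edge using a fixed smooth step that is constant near both ends. Set
$$\Psi(\tau,\rho,v)=(\Phi(\tau,\rho),\ \Gamma(\tau)+v).$$

Suppose two points with times $\tau\le\tau'$ have the same image. If $\tau'\le1$ or $\tau'-\tau\le2$, injectivity of $\Phi$ makes the points equal. Otherwise $\Gamma(\tau)$ and $\Gamma(\tau')$ lie on disjoint lattice edges, or at the origin and on an edge avoiding it. They are then at least $100$ apart, which contradicts $\|v-v'\|<100$.

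The Jacobian of $\Psi$ is block triangular, with well-conditioned diagonal blocks and a bounded off-diagonal block. The remaining claims follow from the formulas above. ∎

We use $(\tau,\rho,v)$ as coordinates on $\Psi(\mathcal U)$. Split $v=(y,z)$, where $y=(y_1,\dots,y_n)\in(\mathbb R^2)^n$ and $z\in\mathbb R^{3n-2}$. By Lemma 3, $u\ge0$ whenever $\tau\ge0$.

#### Step 2: The instance

For $k=1,\dots,N$, draw independently and uniformly a *key* and an *address*,
$$\theta_k\in[0,1/n]^{2n},\qquad\zeta_k\in[0,1/n]^{3n-2}.$$
All have norm at most $1$. Put $\zeta_0=0$.

*Stage $k$* is the range $\tau\in[k-1,k)$, with local time $t=\tau-k+1$. Fix smooth functions $\mu,\lambda,\nu:[0,1]\to[0,1]$ such that:

- $\mu$ has compact support in $(0,1)$ and equals $1$ on $[0.2,0.8]$;
- $\lambda$ has compact support in $(0.2,0.8)$ and equals $1$ on $[0.4,0.6]$;
- $\nu$ equals $0$ on $[0,0.4]$ and $1$ on $[0.6,1]$.

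In stage $k$, put $\zeta(\tau)=(1-\nu(t))\zeta_{k-1}+\nu(t)\zeta_k$. Outside the stages, put $\mu=\lambda=0$ and extend $\zeta$ by constants.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, equals $0$ on $[4,\infty)$ and has $\psi'<0$ on $(1,4)$. Let
$$c_\psi=\min\{|\psi'(r)|:0.4\le\psi(r)\le0.8\}>0.$$

The valley profile is $\chi=\chi_1\chi_2$, where
$$\chi_1=\psi\Big(\frac{\|(\rho,z-\zeta(\tau))\|}\omega\Big),\qquad
\chi_2=(1-\lambda)\,\psi\Big(\frac{\|y\|}2\Big)+\lambda\,\psi\Big(\frac{\|y-\theta_k\|}\omega\Big).$$
In each stage, the valley thus narrows around the key, moves to the next address and widens again. The outer cutoff $\chi_0=\psi(8\|\rho\|)\psi(\|v\|/10)$ equals $1$ near every point where $\chi_1\psi(\|y\|/2)>0$.

The depth $W(\tau)$ is $8+5/c_\psi+2P_1(\tau)$ times a smooth cutoff. The cutoff rises from $0$ to $1$ on $[-4,-2]$, equals $1$ on $[-2,N]$ and falls to $0$ on $[N,N+1]$, with fixed monotone transitions. Thus $W\ge0$ everywhere, $W'\ge0$ for $\tau\le N$, and $W'=2P_1'$ on $[-2,N]$.

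Let $\kappa=c_0/(nN)$ and $\eta=c_1/(n^{3/2}N)$, where $c_0,c_1\le1/10$ are absolute constants fixed in Lemma 4. Fix a smooth convex $\phi$ with $\phi'=-1$ on $(-\infty,-2]$ and $\phi'=1$ on $[-1,\infty)$. The background is the convex function
$$B(x)=\phi(u)+\eta\sqrt{\omega^2+\|x'\|^2}.$$

A sample $\xi$ consists of independent signs $\xi_{kijp}$, indexed by a stage $k$, a block $i\le n$, a level $-2\le j\le J$ and a point $p\in(s_j/10)\mathbb Z^2$. Let $p_{kij}$ be a lattice point nearest to the block $\theta_{k,i}$, so $\|p_{kij}-\theta_{k,i}\|\le s_j/10$. The sign at $p_{kij}$ has mean $\kappa\omega^2/s_j$, which is at most $1/2$ because $s_J>\omega/(4\sqrt n)$. All other signs are fair.

Define $G=B$ outside the tube. Inside it, with $k$ the current stage, define
$$G(x,\xi)=B-W\chi-\frac{\mu\chi_0}{\omega^2}\sum_{i,j,p}\xi_{kijp}\,s_j^2\,\psi\Big(\frac{\|y_i-p\|}{s_j}\Big).\tag{5}$$
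Its mean over $\xi$ is
$$g=B-W\chi+\kappa\mu\chi_0h_k,\qquad h_k(y)=-\sum_{i,j}s_j\,\psi\Big(\frac{\|y_i-p_{kij}\|}{s_j}\Big).$$

The function $G-B$ is smooth and compactly supported in the tube. For each $(i,j)$, at most $C$ terms of the sum in (5) are nonzero at any point. In every dimension, $\psi(\|\cdot\|/s)$ has gradient norm at most $C/s$ and Hessian norm at most $C/s^2$. The chain rule and Lemma 3 therefore give, for all $x$ and $\xi$,
$$\|\nabla^2G(x,\xi)\|\le L_0:=C_0\,nH\omega^{-2},\tag{6}$$
with $C_0$ absolute.

#### Step 3: Stationary points occur only at the end

Let $\mathcal E$ be the set of tube points with $\tau\ge N$ and $\chi>0$.

**Lemma 4.** *For suitable $c_0,c_1$, we have $\|\nabla g(x)\|\ge\eta/2$ for all $x\notin\mathcal E$.*

*Proof.* **The slope toward the key.** Let $Y$ be the unit direction of $y-\theta_k$ in the $y$-variables. We claim that
$$Yh_k\ge0\ \text{ for }y\ne\theta_k,\qquad Yh_k\ge c/\sqrt n\ \text{ for }\omega<\|y-\theta_k\|\le9.\tag{7}$$

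The gradient of term $(i,j)$ of $h_k$ is $|\psi'|\,e$, where $e$ is the unit vector from $p_{kij}$ to $y_i$. It vanishes unless $\|y_i-p_{kij}\|\ge s_j$. In that case $\langle e,y_i-\theta_{k,i}\rangle\ge\frac12\|y_i-\theta_{k,i}\|$, which proves the first claim.

For the second, take the block $i$ with the largest distance $r=\|y_i-\theta_{k,i}\|$. Then $r\ge\|y-\theta_k\|/\sqrt n\ge2s_J$ and $r\le9$, so $r\in[1.5s_j,3s_j]$ for some level $j$. The argument of $\psi$ in that term lies in $[1.4,3.1]$, where $|\psi'|\ge c$. This proves (7).

**The stages.** Let $\tau$ lie in stage $k$, so that $\phi'(u)=1$. Put $g_0=g-\eta\sqrt{\omega^2+\|x'\|^2}$.

*Case 1: $t\in[0.2,0.8]$, $\chi_1\psi(\|y\|/2)>0$ and $\|y-\theta_k\|>\omega$.* Here $\mu=1$, $\chi_0$ is locally $1$, and $\|y-\theta_k\|\le9$. Both terms of $\chi_2$ are nonincreasing along $Y$. For the first term, this is because it varies only where $\|y\|\ge2$, and there $\langle y,y-\theta_k\rangle>0$. Hence (7) gives $Yg_0\ge c\kappa/\sqrt n$.

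*Case 2: all other points.* Now $\lambda=\lambda'=0$, or $\chi_1=0$, or the two values of $\psi$ in $\chi_2$ are equal (both $0$ or both $1$). In each case,
$$\chi=\chi_1\psi(\|y\|/2),\qquad X\chi=0,\qquad\text{where }X=\partial_\tau+\langle\zeta'(\tau),\partial_z\rangle.$$
Therefore
$$Xg_0=\partial_\tau u-2P_1'\chi+\kappa h_kX(\mu\chi_0).$$
We have $|h_k|\le8n$ and $|X(\mu\chi_0)|\le C$. Fix $c_0$ so that the last term is at most $1/(20N)\le P_1'/20$ in absolute value. If $\chi\notin[0.4,0.6]$, Lemma 3 now gives $|Xg_0|\ge P_1'/10\ge1/(10N)$.

If $\chi\in[0.4,0.6]$, both $\chi_1$ and $\psi(\|y\|/2)$ are at least $0.4$, and one of them is at most $0.8$. Recall that $Wc_\psi\ge5$ in the stages.

- Suppose $\chi_1\le0.8$. The derivative of $g_0$ along the unit radial direction of $(\rho,z-\zeta(\tau))$ is at least $0.4Wc_\psi/\omega-1\ge1$.
- Suppose $\psi(\|y\|/2)\le0.8$. Then $\|y\|>2$, so $\|y-\theta_k\|>\omega$. As Case 1 does not apply, $\lambda=0$. Moreover $Y\|y\|\ge(\|y\|-1)/(\|y\|+1)\ge1/3$. Together with (7), this gives $Yg_0\ge0.4Wc_\psi/6\ge1/3$.

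All test directions have length at most $C$ after mapping by $\Psi$. So $\|\nabla g_0\|\ge c/(n^{3/2}N)$ throughout the stages. Fix $c_1$ so that this is at least $2\eta$. Then $\|\nabla g\|\ge\eta$ there.

**The entrance.** For $\tau<0$, the tube coordinates are Cartesian, and $\chi$ is nonincreasing along rays in $x'$. If $\|x'\|\ge\omega$, the radial derivative of $g$ in $x'$ is at least $\eta/\sqrt2$. Otherwise $\chi=1$ and $\partial_ug=\phi'-W'\le-1$.

**The remaining points.** If $\tau\ge N$ and $\chi=0$, the nonnegative function $W\chi$ is at a minimum, so $\nabla g=\nabla B$. The same identity holds outside the tube. Finally, $\|\nabla B\|\ge\eta/\sqrt2$ unless $u\in(-2,-1)$ and $\|x'\|<\omega$, and those points belong to the entrance. ∎

#### Step 4: Rescaling

Choose $R=C_1nK\ge24$, with $C_1$ absolute, so that the tube lies in the ball of radius $R/4$. Put
$$F(x,\xi)=\frac{G(Rx,\xi)}{L_0R^2}.$$
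Assumption 2 follows from (6). The function $F-f$ has a $2$-Lipschitz gradient and vanishes for $\|x\|\ge1/4$. This gives Assumption 3 and $|F-f|\le1$.

Let $x\in\mathcal C$ with $Rx\notin\mathcal E$. If $\|x\|\le1/4$, Lemma 4 gives
$$\mathcal G(x)\ge\frac{\|\nabla f(x)\|}4\ge\frac\eta{8L_0R}.$$
If $\|x\|>1/4$, let $x_0=(u_0,0)$ minimize $B$, where $u_0\in[-2,-1]$. Use the feasible point $x_0/R$, the convexity of $B$, and $\phi(u)-\phi(u_0)\ge\max\{|u|-2,0\}$ to obtain
$$\mathcal G(x)\ge\frac{B(Rx)-B(x_0)}{L_0R^2}\ge\frac{\eta(R\|x\|-3)}{L_0R^2}\ge\frac\eta{8L_0R}.$$
By (4), this quantity exceeds $\epsilon$ when $c_*$ is small enough. A successful output must therefore lie in $\mathcal E/R$.

#### Step 5: Reaching the end is expensive

We return to the unscaled coordinates. Put
$$m=\Big\lfloor\frac{N^2}{50nH\omega^4}\Big\rfloor,\qquad T=\Big\lfloor\frac{Nm}{10}\Big\rfloor.$$
By (4),
$$m\le\frac{\epsilon^{-2}}{50},\qquad T\le\frac{K^{-13}\epsilon^{-3}}{500},\qquad T=\tilde\Omega(K^{-13}\epsilon^{-3}).\tag{8}$$

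Consider an algorithm making at most $T$ queries, where its output counts as the last query. It suffices to treat a fixed value of its random seed.

A query *opens lock $k$* if it lies in stage $k$ and $\|y-\theta_k\|\le4\omega$. At each query, let $k^*$ be the first lock opened neither by that query nor by an earlier one. Put $k^*=N+1$ if all locks are open. A query in the tube is *premature* if $k^*\le N$ and $\tau\ge k^*-0.6$.

Define a *simulated run* in which premature queries are answered with the term $W\chi$ deleted from (5). A *hit* is a premature query with $\chi>0$. Where $\chi=0$, both $W\chi$ and its gradient vanish. So the true and simulated runs make the same queries up to and including the first hit. A query in $\mathcal E$ is a hit unless all locks are open. Thus
$$\mathbb P(\text{success})\le\mathbb P_{\rm sim}(\text{some hit})+\mathbb P_{\rm sim}(\text{all locks are opened}).\tag{9}$$

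**Addresses cannot be guessed.** Condition on all keys and all samples. The index $k^*$ never decreases, and a simulated answer depends only on $\zeta_1,\dots,\zeta_{k^*-1}$. Hence, when a query is chosen, $\zeta_{k^*},\dots,\zeta_N$ are still independent and uniform.

If $k^*-0.6\le\tau\le k^*-0.4$, then $\lambda=1$. Since lock $k^*$ is unopened, $\chi=0$.

If $\tau>k^*-0.4$, then $\zeta(\tau)$ is a convex combination of at most two unread addresses, one of which has weight at least $1/2$. Condition on the other. A hit requires $\|z-\zeta(\tau)\|<4\omega$, which confines each coordinate of the heavier address to an interval of length $16\omega$. This has probability at most
$$(16n\omega)^{3n-2}=K^{10-15n}\le K^{10}\epsilon^3.$$
By (8) and a union bound, the first term of (9) is at most $1/500$.

**Some lock stays closed.** Choose a stage $k$ that receives at most $T/N$ queries in expectation in the simulated run. By Markov's inequality, it receives more than $m$ queries with probability at most $1/10$. It remains to bound the probability that one of its first $m$ queries opens it.

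Condition on all addresses, on the other keys, and on the signs of the other stages. Modify the run so that lock $k$ never counts as open and $\psi(\|y-\theta_k\|/\omega)$ is replaced by $0$. Stop after $m$ queries in stage $k$. This changes no query up to and including the first one that opens lock $k$.

The modified run depends on $\theta_k$ only through the signs it reads. A query in stage $k$ reads, from the chosen sample, only signs with $\|y_i-p\|<4s_j$. Queries elsewhere read no sign of this stage.

Let $\mathbb P_\theta$ be the law of the sequence of signs read when $\theta_k=\theta$, and let $\mathbb P_0$ be its law when all signs are fair. Let $\mathcal O_\theta$ be the event that some query in stage $k$ has $\|y-\theta\|\le4\omega$. Under $\mathbb P_0$, the queries do not depend on $\theta$. Therefore
$$\mathbb E_\theta\,\mathbb P_0(\mathcal O_\theta)\le m(8n\omega)^{2n}\le mK^{-10n}\le m\epsilon^2\le\frac1{50}.$$

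The relative entropy of a fair sign with respect to a sign of mean $a\le1/2$ is $-\frac12\log(1-a^2)\le a^2$. Reading a sign again adds nothing. The biased sign of block $i$ and level $j$ is read only if $\|y_i-\theta_i\|\le5s_j$. For fixed $y_i$, this has probability at most $25\pi n^2s_j^2$ over $\theta$. The chain rule for relative entropy gives
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le m\sum_{i,j}\frac{\kappa^2\omega^4}{s_j^2}\cdot25\pi n^2s_j^2=25\pi c_0^2\,\frac{mnH\omega^4}{N^2}\le\frac1{50}.$$
Pinsker's and Jensen's inequalities now yield $\mathbb E_\theta\,\mathbb P_\theta(\mathcal O_\theta)\le1/50+1/10$.

Substituting in (9),
$$\mathbb P(\text{success})\le\frac1{500}+\frac1{10}+\frac1{50}+\frac1{10}<\frac14.$$

If $5n=d'$, then $K\le2\epsilon^{-1/d'}$. Otherwise $n\ge\log(1/\epsilon)$ and $K=2$. In both cases, (8) gives $T=\tilde\Omega(\epsilon^{-3+13/d'})$. ∎

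### A.5 Proof of Corollary 1

For $4\le d\le\log(1/\epsilon)$, apply Theorem 1. For $d<4$, embed the problem in $\mathbb R^4$, where $\beta_4=2$. For $d>\log(1/\epsilon)$, Proposition 1 suffices because $\epsilon^{-13/(d+9)}\le e^{13}$.

The lower bound $\Omega(\epsilon^{-2})$ is the standard biased-coin bound. Take $F(x,\xi)=\xi x/2$ on $[-1/2,1/2]$, where $\xi$ is a sign of mean $\pm8\epsilon$. Any point with $\mathcal G\le\epsilon$ identifies the sign of the mean, and doing so with probability $2/3$ takes $\Omega(\epsilon^{-2})$ samples.

For $d\ge16$, apply Theorem 2 with $d'\ge d-5$.

Together, these bounds give $\epsilon^3Q(d,\epsilon)=\epsilon^{\Theta(1/d)}$ up to logarithmic factors. This is at least an inverse power of $\log(1/\epsilon)$ exactly when $d=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. ∎
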